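\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\atl}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\prbatl}{\ensuremath{\mathsf{PRB\text{-}ATL}}\xspace}
\newcommand{\lbatm}{\ensuremath{\mathsf{LB\text{-}ATM}}\xspace}
\newcommand{\team}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\qty}{\mathit{qty}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\q}{\mathsf q}
\newcommand{\init}{\mathit{init}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Model checking coalitional games with shared resources:\\
a short proof of EXPTIME-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

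\begin{document}
\maketitle

\begin{abstract}
\emph{Priced Resource-Bounded Alternating-time Temporal Logic} (\prbatl)
describes teams of agents that draw on a common, bounded stock of resources.
Della Monica, Napoli, and Parente proved that its model checking problem is
EXPTIME-hard for a constant number of agents, even if either the number of
resources or their maximum availability is also constant. We obtain both
results from one short reduction. It starts, as theirs do, from
linearly-bounded alternating Turing machines, but one step of the machine is
now one transition of the game. There are no arithmetic modules, no zero tests,
and no phase in which one agent checks the claims of the other. The reduction
gives hardness for two agents and four resources, with numbers written in
binary, and for two agents and maximum availability one, with an unbounded
number of resources.
\end{abstract}

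\section{Introduction}

Properties of multi-agent systems are commonly specified in
\emph{Alternating-time Temporal Logic} (\atl)~\cite{AHK02}, and several
extensions of \atl account for the resources that actions
need~\cite{ALNR10,BF10}. In the logic \prbatl of Della Monica, Napoli, and
Parente~\cite{DNP11,DNP13}, resources lie on a shared market, and an action can
be performed only if the market can supply it. Model checking for \prbatl is in
EXPTIME~\cite{DNP11}. The main result of~\cite{DNP13} is a matching lower
bound, in two forms. Write $n$ for the number of agents, $r$ for the number of
resources, and $M$ for the largest initial availability of a resource. Then the
problem is EXPTIME-hard with $n$ and $r$ constant (and $M$ in binary), and also
with $n$ and $M$ constant.

We give a simpler proof of both statements. Like the first reduction
of~\cite{DNP13}, it stores the two halves of the tape of an alternating machine
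as amounts of resources. It rests on the following features.

\begin{itemize}
\item \emph{The cell next to the head is the most significant one.}
The weight of a cell depends on its distance from the end of the tape, and not
on its distance from the head. Moving the head leaves the other weights
unchanged, so nothing has to be multiplied or divided.

\item \emph{Shortage does the reading.}
Each half of the tape has one resource for each symbol. The cell next to the
head outweighs all the cells behind it taken together. Its weight can therefore
be withdrawn from the resource of the correct symbol, and from no other.

\item \emph{One construction serves both theorems.}
The argument uses only that no weight is bounded by the sum of the earlier
ones. This is true of powers of two, and it is true of unit vectors.
\end{itemize}

Powers of two give hardness for $n=2$ and $r=4$, with numbers in binary
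(Theorem~\ref{thm:r}). Unit vectors give hardness for $n=2$ and $M=1$, with $r$
unbounded (Theorem~\ref{thm:M}). The only result these theorems rely on is that
EXPTIME equals alternating polynomial space~\cite{CKS81}, which is also the
starting point of~\cite{DNP13}.

\section{Comparison with related work}

In the first reduction of~\cite{DNP13}, the cell next to the head is the least
significant decimal digit. A move of the head then calls a hierarchy of modules
for multiplication, division, addition, assignment, reset, and branching. Their
loops are controlled by zero tests, implemented with six pairs of complementary
resources. A separate reduction is outlined for constant $M$. None of these
modules is needed here.

Another route to the case of constant $r$ goes through the \emph{countdown
games} of Jurdzi\'nski, Laroussinie, and Sproston~\cite{JLS08}. Quoting their
EXPTIME-hardness would only move the work elsewhere, so the proofs of that
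result are the ones to compare with. In the approach of~\cite{JLS08}, as
adapted by Kiefer~\cite{Kie13}, a counter holds the tape. One player announces
the scanned symbol, the other may challenge it, and a subgame settles the
challenge digit by digit. The simplest proof we know is that of Jan\v{c}ar,
Osi\v{c}ka, and Sawa~\cite{JOS20}. There the counter addresses a cell in the
computation table of a deterministic machine. One player justifies a claim
about that cell by three claims about the previous row, the other selects one
of them, and a last phase checks the initial row. In both proofs a player can
lie, so a checking mechanism must be built and proved sound. One must then
translate the game into a priced game structure, and add an argument for
constant $M$. In our game a wrong reading is not a legal move, and all of these
steps disappear. Countdown games do have a single counter, whereas we use four
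resources; we do not try to minimize this constant.

The ingredients of our encoding have precedents. Viewing a tape as two stacks
is classical and is used in~\cite{DNP13}, from which we also take the
assignment of existential and universal states to two agents. The head position
is kept in the finite control in~\cite{Kie13}. For integers, our condition on
the weights is the superincreasing property familiar from Merkle and
Hellman~\cite{MH78}. With unit vectors, the encoding is a variant of the usual
simulation of a bounded tape by a Petri net with a place for each cell and
symbol~\cite{JLL77}. Finally, Rosier and Yen~\cite{RY86} proved that
boundedness is PSPACE-hard for four-dimensional vector addition systems with
states. As we recall it (we have not rechecked the details), their proof also
stores a bounded tape in four counters, and we claim no priority for the
counter encoding as such. Our contribution is to show that such an encoding
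gives both lower bounds for \prbatl at once, with no auxiliary gadgets.

\section{The logical formalization: \prbatl}

We recall from~\cite{DNP13} the part of the logic that the lower bounds use.
Vectors are compared componentwise, and numbers are written in binary.

\medskip\noindent{\bf Syntax.}
There are $n$ agents $a_1,\dots,a_n$ and $r$ resources. A \emph{team} is a set
of agents. We need only the \emph{reachability formulae}
$\team{A^{\vec{\$}}}\Diamond p$, where $A$ is a team, $\vec{\$}$ assigns an
amount of money to each agent, and $p$ is an atomic proposition.

\medskip\noindent{\bf Priced game structure.}
Formulae are interpreted over the following structures.

\begin{definition}
A \emph{priced game structure} $G$ consists of:
\begin{itemize}
\item a finite set of \emph{locations}, labeled with atomic propositions, with
an initial location $q_0$;
\item for each location $q$ and agent $a$, a finite list of \emph{actions}
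$\alpha$, each with an effect $\qty(q,a,\alpha)\in\mathbb Z^r$, whose negative
entries are consumed and whose positive entries are produced; the first action
is always \emph{do-nothing}, with effect $\vec 0$;
\item a \emph{transition function}, which maps a location and one action per
agent to a location;
\item a \emph{price function}, which gives the price of each resource as a
function of the current availability, the location, and the agent;
\item an \emph{initial availability} $\vec m_0\in(\mathbb N\cup\{\infty\})^r$,
whose largest component is denoted by $M$.
\end{itemize}
\end{definition}

\noindent{\bf Semantics.}
A \emph{configuration} of $G$ is a pair $\langle q,\vec m\rangle$, where $q$ is
a location and $\vec 0\le\vec m\le\vec m_0$. A choice of actions
$(\alpha_a)_{a\in A}$ for a team $A$ is \emph{feasible} there if
\[
\vec 0\;\le\;\vec m+\sum_{a\in A}\qty(q,a,\alpha_a)\;\le\;\vec m_0 .
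\]
A \emph{strategy} of $A$ maps each nonempty finite sequence of configurations
to a choice that is feasible in the last one. A strategy of $A$ and a strategy
of the remaining agents generate an infinite sequence of configurations from
$\langle q_0,\vec m_0\rangle$, their \emph{outcome}. At each step the location
follows the transition function, and the effects of all the chosen actions are
added to the availability. The outcome is undefined if this ever violates
$\vec 0\le\vec m\le\vec m_0$.

\begin{definition}
A strategy of $A$ is \emph{consistent} with $\vec{\$}$ if, against every
strategy of the remaining agents, the outcome is defined and no member of $A$
spends more than its money on the resources it consumes. We have
$G\models\team{A^{\vec{\$}}}\Diamond p$ if $A$ has a consistent strategy all of
whose outcomes visit a location labeled $p$.
\end{definition}

The \emph{model checking problem} asks whether $G\models\varphi$, for a given
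structure $G$ and formula $\varphi$.

\section{Lower bounds for the model checking problem}

We first fix the machine model. We then describe the reduction for an arbitrary
sequence of weights, and obtain the two theorems by choosing the weights.

\subsection{Linearly-bounded alternating Turing machines}

A \emph{linearly-bounded alternating Turing machine} (\lbatm) $\mathcal A$ has
a finite set $\mathcal Q$ of states, each \emph{existential} or
\emph{universal}, a tape alphabet $\Gamma$, and a set $\mathcal I$ of
instructions. It works on a tape of $N+1$ cells, where $N\ge1$ is fixed by the
input. We write a configuration as $c=(\q,u,\lambda,v)$, with $|u|+|v|=N$. Here
$\q$ is the state, $\lambda$ is the scanned symbol, and $u$ and $v$ are the
parts of the tape to the left and to the right of the head, \emph{each read
from the end of the tape towards the head}. The \emph{successors} of a
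configuration are given by the instructions, as follows:
\[
\begin{array}{lclcl}
\langle\q,\lambda\rangle\to\langle\q',\nu,\rightarrow\rangle
&\text{leads from}&(\q,u,\lambda,v\gamma)&\text{to}&(\q',u\nu,\gamma,v),\\[2pt]
\langle\q,\lambda\rangle\to\langle\q',\nu,\leftarrow\rangle
&\text{leads from}&(\q,u\gamma,\lambda,v)&\text{to}&(\q',u,\gamma,v\nu).
\end{array}
\]

Let $\Acc_0=\emptyset$. Let $\Acc_{t+1}$ consist of the existential
configurations with some successor in $\Acc_t$ and the universal configurations
with all successors in $\Acc_t$. These sets form an increasing chain. A
configuration is \emph{accepting} if it belongs to some $\Acc_t$, and the least
such $t$ is its \emph{rank}. In particular, a configuration without successors
is accepting exactly when it is universal.

Chandra, Kozen, and Stockmeyer proved that EXPTIME is the class of languages
accepted by alternating machines in polynomial space. With the usual
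normalizations (use one tape, pad the input with blanks up to the space bound,
and code symbols by blocks of bits), this gives the following.

\begin{fact}[\cite{CKS81}]\label{fact:cks}
Given an \lbatm with $\Gamma=\{0,1\}$ and a configuration $c_0$, it is
EXPTIME-hard, under polynomial-time reductions, to decide whether $c_0$ is
accepting.
\end{fact}

\subsection{A reduction from the acceptance problem}

Fix an \lbatm $\mathcal A$ and a configuration $c_0$. We build a priced game
structure $G$ with two agents such that $c_0$ is accepting if and only if $G$
satisfies
\[
\varphi=\team{\{a_1\}^{\vec 0}}\Diamond p .
\]

\noindent{\bf Encoding of the tape.}
Take any \emph{weights} $\vec w_1,\dots,\vec w_N\in\mathbb N^k$ such that
\begin{equation}\label{eq:weights}
\vec w_i\not\le\vec w_1+\dots+\vec w_{i-1}\qquad\text{for }1\le i\le N .
\end{equation}
The case to keep in mind is $k=1$ and $\vec w_i=2^{i-1}$. For a word
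$u=u_1\cdots u_i$ with $i\le N$ and a symbol $\gamma$, let
\[
[u]_\gamma=\sum_{t\,:\,u_t=\gamma}\vec w_t
\]
be the total weight of the positions that carry $\gamma$. If $i\ge1$, then
\begin{equation}\label{eq:read}
\vec w_i\le[u]_\gamma\quad\text{if and only if}\quad u_i=\gamma .
\end{equation}
Indeed, if $u_i=\gamma$, then $\vec w_i$ is a summand of $[u]_\gamma$.
Otherwise $[u]_\gamma\le\vec w_1+\dots+\vec w_{i-1}$, and \eqref{eq:weights}
applies.

For each $\gamma\in\Gamma$ there are two groups $L_\gamma$ and $R_\gamma$ of
$k$ resources each, so $r=2|\Gamma|k$. The initial availability $\vec m_0$ has
$\vec w_1+\dots+\vec w_N$ in every group. For $c=(\q,u,\lambda,v)$, let
$\vec m(c)$ have $[u]_\gamma$ in $L_\gamma$ and $[v]_\gamma$ in $R_\gamma$, for
every $\gamma$. Then $\vec 0\le\vec m(c)\le\vec m_0$. We represent $c$ by the
game configuration
\[
\enc(c)=\big\langle(\q,\lambda,|u|,|v|),\ \vec m(c)\big\rangle .
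\]
The map $\enc$ is injective: \eqref{eq:read} identifies the last letter of $u$
or $v$, after which we subtract its weight and repeat.

\medskip\noindent{\bf Encoding of the instructions.}
The locations of $G$ are the tuples $(\q,\lambda,i,j)$ with $\q\in\mathcal Q$,
$\lambda\in\Gamma$, $i,j\ge0$, and $i+j=N$, together with the initial location
$\init$ and two sinks $\acc$ and $\rej$. The proposition $p$ holds only at
$\acc$, and the price function is constantly zero. At a sink, both agents have
only do-nothing, and the location stays the same.

Every other location has an \emph{owner}. Agent $a_1$ owns $\init$ and the
tuples with $\q$ existential, and $a_2$ owns the tuples with $\q$ universal.
The agent that is not the owner has only do-nothing, so the owner's action
determines the transition. \emph{An owner that does nothing concedes}: the game
moves to $\rej$ if the owner is $a_1$, and to $\acc$ if it is $a_2$.

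At $\init$, the owner has one further action. It has effect
$\vec m(c_0)-\vec m_0$ and leads to the location of $\enc(c_0)$. At
$(\q,\lambda,i,j)$, the owner has one further action for each instruction
$\langle\q,\lambda\rangle\to\langle\q',\nu,\sim\rangle$ and each
$\gamma\in\Gamma$, as in the following table. This completes the definition
of $G$.
\[
\begin{array}{c|c|c|c|c}
\sim&\text{present if}&\text{consumes}&\text{produces}&\text{next location}\\
\hline
\rightarrow&j\ge1&\vec w_j\text{ of }R_\gamma&\vec w_{i+1}\text{ of }L_\nu
&(\q',\gamma,i+1,j-1)\\
\leftarrow&i\ge1&\vec w_i\text{ of }L_\gamma&\vec w_{j+1}\text{ of }R_\nu
&(\q',\gamma,i-1,j+1)
\end{array}
\]

\begin{example}
Let $\vec w_i=2^{i-1}$, and consider the tape $101\underline{0}110$, with the
scanned cell underlined. Then $u=101$, $v=011$, and the availability of
$(L_0,L_1,R_0,R_1)$ is $(2,5,1,6)$. To write $0$ and move right, the owner must
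consume $4$ units of $R_0$ or of $R_1$, and only $R_1$ has that many. The same
action produces $8$ units of $L_0$. The new availability is $(10,5,1,2)$, which
is the one for the tape $1010\underline{1}10$.
\end{example}

\noindent{\bf Correctness.}
Apart from its first move and the option to concede, the game is played on a
copy of the configuration graph of $\mathcal A$.

\begin{lemma}\label{lem:step}
At $\enc(c)$, the feasible actions of the owner other than do-nothing lead
exactly to the configurations $\enc(c')$ with $c'$ a successor of $c$.
\end{lemma}

\begin{proof}
Let $c=(\q,u,\lambda,v)$, $i=|u|$, and $j=|v|$. Consider an instruction
$\langle\q,\lambda\rangle\to\langle\q',\nu,\rightarrow\rangle$; left moves are
symmetric. If $j=0$, the instruction gives neither a successor nor an action.
Otherwise it gives the successor $c'=(\q',u\nu,v_j,v_1\cdots v_{j-1})$ and one
action for each $\gamma$. If $\gamma\ne v_j$, then $R_\gamma$ cannot supply
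$\vec w_j$, by \eqref{eq:read}, and the action is infeasible. If $\gamma=v_j$,
the action removes the summand $\vec w_j$ from $[v]_\gamma$ and adds
$\vec w_{i+1}$ to $[u]_\nu$, which turns $\vec m(c)$ into $\vec m(c')$. It is
feasible because $\vec 0\le\vec m(c')\le\vec m_0$, and its next location is
that of $\enc(c')$.
\end{proof}

\begin{lemma}\label{lem:correct}
$G\models\varphi$ if and only if $c_0$ is accepting.
\end{lemma}

\begin{proof}
At each step only the owner's action can have a nonzero effect, and strategies
choose feasible actions. Hence all outcomes are defined. As prices are zero,
every strategy is consistent. The moves prescribed below are available by
Lemma~\ref{lem:step}; wherever no move is prescribed, the strategy does
nothing.

Suppose that $c_0$ is accepting. Let $a_1$ first move to $\enc(c_0)$ and then,
at each accepting existential configuration, move to an accepting successor of
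smaller rank. At an accepting universal configuration, Lemma~\ref{lem:step}
leaves $a_2$ two options: to concede, or to move to a successor, which is
accepting and of smaller rank. Ranks cannot decrease forever, so $a_2$
eventually concedes. Thus every outcome reaches $\acc$.

Suppose that $c_0$ is not accepting. A non-accepting universal configuration
has a non-accepting successor; let $a_2$ always move to one. A non-accepting
existential configuration has only non-accepting successors. So, by
Lemma~\ref{lem:step}, whatever strategy $a_1$ follows, after $\init$ the
outcome stays among the encodings of non-accepting configurations, unless $a_1$
concedes and it enters $\rej$. It never reaches $\acc$.
\end{proof}

The structure $G$ has $|\mathcal Q||\Gamma|(N+1)+3$ locations, each with at
most $|\mathcal I||\Gamma|+2$ transitions. Each effect consists of
$2|\Gamma|k$ integers of absolute value at most $M$, the largest component of
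$\vec w_1+\dots+\vec w_N$. Given the weights, $G$ is therefore computable in
time polynomial in the size of $\mathcal A$, in $N$, in $k$, and in $\log M$.

Now let $\Gamma=\{0,1\}$, $k=1$, and $\vec w_i=2^{i-1}$. Condition
\eqref{eq:weights} holds, since the weights before $2^{i-1}$ add up to
$2^{i-1}-1$. There are $r=4$ resources, and $M=2^N-1$ has $N$ bits, so the
reduction takes polynomial time. Fact~\ref{fact:cks} and
Lemma~\ref{lem:correct} give the first theorem.

\begin{theorem}\label{thm:r}
With numbers written in binary, model checking \prbatl is EXPTIME-hard for
$n=2$, $r=4$, and the fixed formula $\varphi$.
\end{theorem}

Membership of the model checking problem in EXPTIME was proved
in~\cite{DNP11}. We use it, as~\cite{DNP13} does, only to pass from hardness to
completeness.

\begin{corollary}
Model checking \prbatl is EXPTIME-complete.
\end{corollary}

\subsection{Another choice of weights}

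Let $\Gamma=\{0,1\}$ and $k=N$, and let $\vec w_i$ be the $i$-th unit vector.
Condition \eqref{eq:weights} holds, since the $i$-th component is $1$ on the
left and $0$ on the right. There are $r=4N$ resources and every component of
$\vec m_0$ is $1$, so the reduction again takes polynomial time.
Fact~\ref{fact:cks} and Lemma~\ref{lem:correct} give the second theorem.

\begin{theorem}\label{thm:M}
With the number of resources unbounded, model checking \prbatl is EXPTIME-hard
for $n=2$, $M=1$, and the fixed formula $\varphi$.
\end{theorem}

\section{Discussion}

Both lower bounds of~\cite{DNP13} follow from one turn-based game, whose
correctness comes down to the equivalence~\eqref{eq:read}. The game gives every
agent a do-nothing action at every location, as the definition requires, so no
further adaptation is needed. It makes no use of prices, of nested team
operators, or of the availability tests of the full logic.

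The \emph{reachability problem} is model checking restricted to reachability
formulae. Since $\varphi$ is such a formula, we also recover the corresponding
corollary of~\cite{DNP13}, with the upper bound again taken
from~\cite{DNP11}.

\begin{corollary}
Reachability in priced game structures is EXPTIME-complete, and it remains so
under the restrictions of Theorem~\ref{thm:r} or those of Theorem~\ref{thm:M}.
\end{corollary}

Like the original reductions, ours uses actions that produce resources. We do
not address the further lower bound conjectured in~\cite{DNP13}, in which $r$
and $M$ are both constant and $n$ varies.

\end{document}
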